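# Spectral statistics of quantum glass models with unequal and nested sectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A glass relaxes quickly inside each of its sectors and slowly between them. Barney, Winer, Baldwin, Swingle and Galitski modelled this by equal GUE blocks joined by one weak GUE coupling, and found the spectral form factor by a saddle-point argument. We prove two extensions of their result. In both, the matrix has size $N$, the couplings have variance at most $N^{-1-\epsilon}$, energies lie in the bulk, and times are at most a fixed multiple of the Heisenberg time. For any number of blocks of unequal sizes, we obtain a closed formula in terms of a sum of independent random times. It has relative error $o(1)$ in suitable mesoscopic windows, provided the time and the block sizes exceed a small power of $N$. For a fixed number of blocks of comparable sizes, nested in any hierarchy with a separate coupling at each node, we obtain an explicit recursion. At all diverging times in the above range its error is small compared with the GUE form factor, even when several Thouless times are comparable to the Heisenberg time.

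## 1 Introduction

The levels of a chaotic quantum system are correlated like the eigenvalues of a random matrix. A nearly conserved quantity changes this picture. The Hamiltonian then looks like several independent random matrices at early times, and like a single one only after the Thouless time. The spectral form factor (SFF) records this crossover.

Barney et al. [1] introduced a solvable example, the block Rosenzweig-Porter (BRP) model

$$H=A+V,\qquad A=\bigoplus_{i=1}^P A^{(i)}.\tag{1}$$

The $A^{(i)}$ are independent GUE matrices of equal size, and $V$ is an $N\times N$ GUE matrix with entries of variance $\sigma\sim N^{-\gamma}$. For $\gamma>1$ they expressed the SFF as a triple sum of residues. The derivation has no error estimates, and it assumes that distant levels do not contribute. They left open the treatment of sectors of different sizes and of more than two levels of nested blocks.

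The SFF of the original Rosenzweig-Porter (RP) model [2] was found in Refs. [3, 4], and two coupled blocks were treated in Refs. [5, 6]. Guhr [7] described the addition of a GUE matrix by a supersymmetric diffusion equation, and Ref. [8] combined this with block-diagonal initial conditions. For general slow modes, Winer and Swingle [9, 10] predicted that the ramp is multiplied by a total return probability and that the onset of the plateau is slightly rounded. These predictions extend Refs. [11, 12] and require a Thouless time much shorter than the Heisenberg time.

Rigorous results include mesoscopic correlations of band matrices [13], the SFF of Wigner matrices up to an intermediate power of $N$ [14], and a delocalization transition for coupled Wigner blocks [15]. Shcherbina and Shcherbina [16] proved that, for a fixed lattice of equal blocks at $\gamma=2$, microscopic correlations converge to a sigma-model integral. We know of no earlier proof of the formula of Ref. [1].

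Our first result, Theorem 1, treats Eq. (1) with unequal blocks, whose number may grow with $N$. The SFF per unit energy is $F(t)/2\pi$, where

$$F(t)=\mathbb E\min(t,Y)+\frac{p_Y(t)}{(\sigma t)^2}.\tag{2}$$

Here $Y$ is a sum of explicit independent random times, one per block, and $p_Y$ is its density. The formula has relative error $o(1)$ in the mesoscopic bulk windows of Eq. (16). We need $\gamma>1$ and $t=O(N)$, with $t$ and the block sizes larger than a small power of $N$. For equal blocks this proves the result of Ref. [1] in that range.

Our main result, Theorem 2, solves the nested model, a finite-depth relative of the ultrametric ensemble [17]. A fixed number of blocks of comparable sizes sit at the leaves of a tree, and every node carries its own coupling with $\gamma>1$. In the bulk, for $1\ll t=O(N)$, the SFF per unit energy is given up to $o(t)$ by the recursion (29). No separation between Thouless and Heisenberg times is needed. For $t\ll N$ the recursion reduces to the return-probability formula of Ref. [9].

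Section 2 fixes notation, and section 3 collects the tools common to both models. Sections 4 and 5 treat the BRP model and the nested model. Section 6 lists what remains open.

## 2 Review of the spectral form factor

The connected SFF with a real filter $f\in C_c^\infty(\mathbb R)$ is

$$\mathrm{SFF}(t,f)=\operatorname{Var}\operatorname{tr}\big[f(H)e^{itH}\big].\tag{3}$$

We fix a nonzero $f$ and use windows $f_\ell(x)=f((x-E_0)/\ell)$ of width $\ell$. No time average is taken. Our models have the semicircle density on $[-2,2]$, so the Heisenberg times of the whole system and of a block of size $M_i$ at energy $E$ are

$$T=N\sqrt{4-E^2},\qquad T_i=M_i\sqrt{4-E^2}.\tag{4}$$

We write results in the form $\mathrm{SFF}\approx\frac1{2\pi}\int f_\ell^2F\,dE$. The unfolded SFF of Ref. [1] is $F/T$. A GUE matrix has $F=\min(t,T)$, a ramp followed by a plateau. Uncoupled blocks have $F=\Sigma$, where $\Sigma=\sum_i\min(t,T_i)$.

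Covariances are bilinear, and $c,C$ denote positive constants independent of $N$. The *row variance* of a matrix is the sum of the variances of the entries in a row.

## 3 Construction of the spectral form factor

### 3.1 Correlation functions

For a Hermitian matrix $A$ of size $n$ and nonreal $z$, define

$$D_A(z,w)=\frac{\det(w-A)}{\det(z-A)},\qquad \kappa_A(z,w)=\frac{D_A(z,w)-1}{w-z}.$$

The function $\kappa_A$ is a polynomial in $w$, and $\kappa_A(z,z)=\operatorname{tr}(z-A)^{-1}$. Telescoping the product over eigenvalues gives

$$|\kappa_A(z,w)|\le\frac n{|\operatorname{Im}z|}\Big(1+\frac{|w-z|}{|\operatorname{Im}z|}\Big)^n.\tag{5}$$

For random $A$ and $\operatorname{Im}z<0<\operatorname{Im}z'$, put $r=\mathbb ED_A$, $Z=\mathbb E[D_A(z,w)D_A(z',w')]$, and

$$\begin{aligned}a&=r(z,w)\,r(z',w'),&\alpha&=(w-z)(w'-z'),\\ b&=r(z,w')\,r(z',w),&\beta&=(w'-z)(w-z').\end{aligned}\tag{6}$$

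Note that $\alpha-\beta=(z-z')(w-w')$. Our central object is

$$R=\frac{Z-a}\alpha-\frac{Z-b}\beta=\mathbb E\det[\kappa_A(z_i,w_j)]-\det[\mathbb E\kappa_A(z_i,w_j)],\tag{7}$$

where $(z_1,z_2)=(z,z')$ and $(w_1,w_2)=(w,w')$. It is an antisymmetric polynomial in $w,w'$. Setting $w=z$ and $w'=z'$ gives

$$S(z,z'):=\operatorname{Cov}\big(\operatorname{tr}(z-A)^{-1},\operatorname{tr}(z'-A)^{-1}\big)=R+\frac{1-b}{q^2},\qquad q=i(z-z').\tag{8}$$

For a direct sum of independent matrices, $r$ and $Z$ multiply. Solving Eq. (7) for $Z$ and substituting, we find

$$\begin{aligned}(\alpha-\beta)R_{1\oplus2}={}&-(a_1-b_1)(a_2-b_2)+(\alpha b_2-\beta a_2)R_1\\&+(\alpha b_1-\beta a_1)R_2-\alpha\beta R_1R_2.\end{aligned}\tag{9}$$

### 3.2 Adding a GUE matrix

Let $\mathcal H_\sigma$ be the average over independent centered Gaussian shifts of the arguments of a function. Each $z$ variable is shifted by a real Gaussian of variance $\sigma$, and each $w$ variable by $i$ times such a Gaussian. The next lemma is a form of Guhr's diffusion equation [7] that has no boundary terms.

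**Lemma 1.** *Let $V$ be a GUE matrix with entry variance $\sigma$, independent of $A$. Then*

$$\mathbb E\kappa_{A+V}=\mathcal H_\sigma\mathbb E\kappa_A,\qquad R_{A+V}=\mathcal H_\sigma R_A.\tag{10}$$

*Proof.* Fix $A$. By continuity we may take its eigenvalues $\lambda_j$ distinct. Let $\Delta$ be the Vandermonde determinant and $\xi$ a standard Gaussian vector. For a symmetric function $W$ of the eigenvalues, the Itzykson-Zuber integral gives [3]

$$\mathbb E_VW(A+V)=\Delta(\lambda)^{-1}\,\mathbb E\big[(\Delta W)(\lambda+\sqrt\sigma\xi)\big].\tag{11}$$

Partial fractions give $\kappa_A=\sum_jL_j(w)/(z-\lambda_j)$, where $L_j(w)=\Delta(\lambda)|_{\lambda_j\to w}/\Delta(\lambda)$ is the Lagrange polynomial. By multilinearity of $\Delta$ in its columns,

$$\Delta(\lambda)\det[\kappa_A(z_i,w_j)]=\sum_{j\ne l}\frac{\Delta(\lambda)|_{\lambda_j\to w,\ \lambda_l\to w'}}{(z-\lambda_j)(z'-\lambda_l)}.$$

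In each term, noise on $\lambda_j,\lambda_l$ acts as real noise on $z,z'$. Since $\Delta$ is a harmonic polynomial, noise on the other eigenvalues acts as imaginary noise on $w,w'$. So the average over $V$ applies $\mathcal H_\sigma$ to this determinant, and likewise to $\kappa_A$. Averaging over $A$ and using Eq. (7) completes the proof. ∎

### 3.3 A single block

For size $n$ and row variance $\theta=1+o(1)$, define on compact subsets of the strip $|\operatorname{Re}w|<2$

$$G^\pm(w)=\frac{w\mp i\sqrt{4\theta-w^2}}{2\theta},\qquad g^\pm=n\Big(\frac\theta2(G^\pm)^2-\log G^\pm\Big),\qquad U=\max_\pm\operatorname{Re}g^\pm.\tag{12}$$

We have $w=\theta G^\pm+1/G^\pm$, $(g^\pm)'=nG^\pm$, $\mp\operatorname{Im}G^\pm\ge c$, and $g^-(\bar w)=\overline{g^+(w)}$. Moreover, $\operatorname{Re}(g^+-g^-)$ is comparable to $n\operatorname{Im}w$ and has the same sign. Thus $U=\operatorname{Re}g^\pm$ for $\pm\operatorname{Im}w\ge0$. We measure functions of four points against the weight

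$$\Omega=e^{U(w)+U(w')-U(z)-U(z')}.$$

**Lemma 2.** *A GUE matrix has $R=0$. Uniformly on compact subsets of the strip, for $\pm\operatorname{Im}z>0$,*

$$\big|r(z,w)-e^{g^\pm(w)-g^\pm(z)}\big|\le C|w-z|\,e^{U(w)-U(z)}.\tag{13}$$

These facts are essentially known [18]. We derive the form we need.

*Proof.* Lemma 1 with $A=0$ gives $R=0$. Rescale so that $\theta=1$. The same lemma gives $\mathbb E\kappa=\sum_{k<n}\mathsf P_k(w)\mathsf Q_k(z)$, where

$$\mathsf P_k(w)=\mathbb E(w+i\xi/\sqrt n)^k,\qquad \mathsf Q_k(z)=\mathbb E(z+\xi/\sqrt n)^{-k-1}.$$

These are the monic Hermite polynomials and their normalized Cauchy transforms. Their three-term recurrences give $r=\mathsf P_n(w)\mathsf Q_{n-1}(z)-\mathsf P_{n-1}(w)\mathsf Q_n(z)$.

The Plancherel-Rotach asymptotics [19] state that, for $j=0,1$ and uniformly on compact subsets of the strip,

$$\mathsf P_{n-j}=\sum_\pm\frac{(G^\pm)^je^{g^\pm}}{\sqrt{1-(G^\pm)^2}}+O\Big(\frac{e^U}n\Big),\qquad \mathsf Q_{n-1+j}=\frac{(G^\pm)^je^{-g^\pm}}{\sqrt{1-(G^\pm)^2}}+O\Big(\frac{e^{-U}}n\Big).$$

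In the second formula the sign is that of $\operatorname{Im}z$. In the resulting expression for $r$, the exponential with equal signs has coefficient $1$ at $w=z$. The other has coefficient $0$ there, because $G^+G^-=1$. This proves Eq. (13) with $|w-z|+1/n$ in place of $|w-z|$. The difference on the left vanishes at $w=z$, so the Schwarz lemma on the disc $|w-z|\le1/n$ removes the $1/n$. ∎

## 4 The block Rosenzweig-Porter model

In Eq. (1), let $A^{(i)}$ have size $M_i$ and entry variance $1/M_i$, and let $\sigma>0$. Fix $E=E_0\in(-2,2)$ and put $s=\sigma t$. Let $Y_1,\dots,Y_P$ be independent and nonnegative, with an atom at zero and a density on $x>0$ given by

$$\mathbb P(Y_i=0)=e^{-sT_i},\qquad p_i(x)=\frac s2\big(e^{-s|x-T_i|}-e^{-s(x+T_i)}\big).\tag{14}$$

Their Laplace transforms are

$$\phi_i(q)=\mathbb Ee^{-qY_i}=\frac{s^2e^{-qT_i}-q^2e^{-sT_i}}{s^2-q^2}.\tag{15}$$

Let $Y=\sum_iY_i$, and let $p_Y$ be its continuous density on $(0,\infty)$.

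**Theorem 1.** *Fix $\epsilon,C_0>0$. Let $P,M_i,\sigma,t,\ell$ depend on $N$ in any way such that*

$$0<t\le C_0N,\qquad N^\epsilon\Big(\frac1t+N\sigma+\max_i\frac1{M_i}\Big)\le\ell\le N^{-\epsilon}.\tag{16}$$

*Then, as $N\to\infty$,*

$$\mathrm{SFF}(t,f_\ell)=(1+o(1))\frac{\ell\|f\|_2^2}{2\pi}F(t),\qquad F(t)=\mathbb E\min(t,Y)+s^{-2}p_Y(t).\tag{17}$$

With $s$ held fixed and $\phi=\prod_i\phi_i$, the Laplace transform of $F$ is

$$\hat F(q)=\frac{\phi-e^{-sT}}{s^2}+\frac{1-\phi}{q^2}.\tag{18}$$

For equal blocks, $(s^{-2}-q^{-2})\phi$ is the integrand that Ref. [1] evaluates by residues.

### 4.1 The spectral form factor

Write $f_\ell(x)=\int\psi(k)e^{ik(x-E)}dk$, and cut $\psi$ off smoothly so that it is supported in $|k|\le N^{\epsilon/4}/\ell$. This changes $f_\ell$, and hence the SFF, by less than any inverse power of $N$. Let $\mathcal K$ be the complex disc $|k|\le2N^{\epsilon/4}/\ell$, and put $h=N^{-\epsilon/2}$.

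For $1/t\le q_0\le(\log N)/t$, real $x,x'$, and $k,k'\in\mathcal K$, set

$$\begin{gathered}\eta=\tfrac12(s+q_0),\quad z=x-i\eta,\quad z'=x'+i\eta,\quad y=x-x',\quad q=q_0+iy,\\ t_1=t+k,\quad t_2=t+k',\quad w=z+i\sigma t_1,\quad w'=z'-i\sigma t_2.\end{gathered}$$

By Eq. (16), the quantities $|k|/t$, $N\sigma|k|$, $s$, $q_0$ and $1/M_i$ are all at most $h/\log N$ for large $N$. In particular,

$$\alpha=\sigma^2t_1t_2=s^2(1+O(h)),\qquad\beta=(q-\sigma k)(q-\sigma k')=q^2(1+O(h)).\tag{19}$$

In this section $Z$ and $a$ refer to $A$. The following is a filtered version of the contour formulas of Refs. [3, 20].

**Lemma 3.** *With $\psi$ cut off as above,*

$$\begin{gathered}\mathrm{SFF}=\frac1{4\pi^2}\iint dx\,dx'\,e^{tq}\iint dk\,dk'\,\psi(k)\overline{\psi(k')}\,e^{ik(x-E)-ik'(x'-E)}J,\\ J=e^{(k+k')(\eta-s)-\sigma(k^2+k'^2)/2}\Big[\frac{Z-a}\alpha+\frac{1-Z}\beta\Big].\end{gathered}\tag{20}$$

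*Proof.* Fix $A$ and let $W_\lambda(t)=\mathbb E_V\operatorname{tr}e^{itH}$. Shifting the Gaussian in Eq. (11) gives

$$W_\lambda(t_1)=\sum_jc_j,\qquad\mathbb E_V\big[\operatorname{tr}e^{it_1H}\operatorname{tr}e^{-it_2H}\big]=\sum_jc_jW_{\lambda^{(j)}}(-t_2).$$

Here $c_j=e^{it_1\lambda_j-\sigma t_1^2/2}L_j(\lambda_j+i\sigma t_1)$, and $\lambda^{(j)}$ is $\lambda$ with $\lambda_j$ replaced by $\lambda_j+i\sigma t_1$. By residues,

$$W_\lambda(t_1)=e^{-\sigma t_1^2/2}\!\int\!\frac{dx}{2\pi i}e^{it_1z}\kappa_A(z,w),\qquad W_\lambda(-t_2)=-e^{-\sigma t_2^2/2}\!\int\!\frac{dx'}{2\pi i}e^{-it_2z'}\kappa_A(z',w').$$

The covariance of these two expressions over $A$ produces the term $(Z-a)/\alpha$.

For the covariance at fixed $A$, take $t_1\ne t_2$ and, at first, $\eta>\sigma\max(t_1,t_2)$. The second integral then also applies to $\lambda^{(j)}$. Passing from $\lambda$ to $\lambda^{(j)}$ multiplies $D_A(z',w')$ by the value of $1-\alpha/\beta$ at $z=\lambda_j$. The covariance at fixed $A$ is therefore the contribution of the poles $z=\lambda_j$ to

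$$\frac{e^{-\sigma(t_1^2+t_2^2)/2}}{4\pi^2}\int dx'\int dx\;e^{it_1z-it_2z'}\,\frac{1-D_A(z,w)D_A(z',w')}\beta$$

when the $z$ contour is closed upward. The only other poles are at $w=z'$ and $w'=z$. Their residues are

$$\pm\frac{e^{\sigma t_1t_2}e^{i(t_1-t_2)u}}{i\sigma(t_1-t_2)}\big[1-D_A(u,u+i\sigma(t_1-t_2))\big],$$

with $u=z'-i\sigma t_1$ and $u=z'$ respectively. In both cases $u$ runs over a line in the upper half-plane, so the two integrals cancel. We may now lower $\eta$ as long as $2\eta>\sigma\max(t_1,t_2)$.

These integrals converge only conditionally. Their truncations are bounded, because $1-D_A(z,w)$ is a constant times $1/z$ plus $O(z^{-2})$, and $1/\beta$ is integrable in $y$. So we may integrate over $k,k'$ first. The result decays rapidly in $x,x'$, uniformly in $A$ by Eq. (5), and we may then average over $A$. ∎

We next bound $Z$. For the eigenvalues of a GUE block and a bounded real $\chi\le1$, Andréief's identity writes $\mathbb E\prod_j(1-\chi(\lambda_j))$ as $\det(1-X)$. Here $X\le1$ is Hermitian with trace $\mathbb E\sum_j\chi(\lambda_j)$, so the determinant is at most $e^{-\operatorname{tr}X}$. Apply this to each block with

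$$\chi(\lambda)=1-\frac{|w-\lambda|^2}{|z-\lambda|^2}\ge\frac{sq_0}{|z-\lambda|^2}-\frac{3\sigma|k|}{|z-\lambda|}.$$

The mean level density of $A$ is at most $CN$ everywhere and at least $cN$ near $E$. The last term thus contributes $O(N\sigma|k|\log N)=o(1)$. Cauchy-Schwarz now gives

$$|Z|,|a|\le C\ \text{ for all }x,x',\qquad|Z|,|a|\le Ce^{-cN\min(s,q_0)}\ \text{ if }|x-E|,|x'-E|\le h.\tag{21}$$

Hence $|J|\le N^C$ everywhere. For $s\le N^{-3}$ this uses Eq. (5) to bound $(Z-a)/\alpha$.

Let $J_0(q)$ be any function with $|J_0|\le Q/|q|^2$, where $Q\le CN$. Integrate by parts in $k,k'$ and use Cauchy estimates on discs of radius $1/\ell$. The inner integral in Eq. (20) becomes $f_\ell(x)f_\ell(x')J_0$ plus an error. The error is $\sup_{k,k'}|J-J_0|$ times a rapidly decaying function of $(x-E)/\ell$ and $(x'-E)/\ell$. Also $\int f_\ell(x)f_\ell(x-y)dx=\ell\|f\|_2^2+O(\min(\ell,|y|))$. Therefore

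$$\mathrm{SFF}=\frac{\ell\|f\|_2^2}{4\pi^2}\int e^{tq}J_0\,dy+O\bigg(\frac1N+e^{tq_0}\Big[Q\log N+\ell\int_{|y|\le2h}\sup|J-J_0|\,dy\Big]\bigg).\tag{22}$$

The supremum is over $k,k'\in\mathcal K$ and over $x,x'$ within $h$ of $E$ with $x-x'=y$. The exponential prefactor in $J$ is $1+O(h)$.

Finally we estimate the individual blocks in this region. Take $q_0$ to be one of $1/t$ and $4/t$, chosen outside $(s/2,2s)$. With $\nu=|q|+s$ we then have $|s^2-q^2|\ge c\nu^2$. Since $(g^--g^+)'(E)=iT_i$ for block $i$, Lemma 2 gives

$$\begin{gathered}a_i=e^{-sT_i(1+O(h))}+O(s\Omega_i),\qquad b_i=e^{-\vartheta_i}+O(|q|\Omega_i),\\ \vartheta_i=qT_i(1+O(h)),\quad\operatorname{Re}\vartheta_i=q_0T_i(1+O(h)),\quad\Omega_i=e^{-\min(s,q_0)T_i(1+O(h))}.\end{gathered}\tag{23}$$

The last two estimates use $\operatorname{Re}g^+(w)=\operatorname{Re}g^-(\bar w)$ and $\bar w-z=iq_0(1+O(h))$. Put $d_i=Z_i-a_i$. Because $R=0$ for a block,

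$$d_i=\frac{\alpha(b_i-a_i)}{\alpha-\beta},\qquad|d_i|\le C\frac{s^2}{\nu^2}\min(1,\nu M_i),\qquad Z-a=\sum_id_i\prod_{j<i}a_j\prod_{j>i}Z_j.\tag{24}$$

### 4.2 The infinite matrix size limit

We first record some properties of $F$. Eq. (15) gives $\mathbb EY=T$ and $\operatorname{Var}Y\le2T/s$. For one block, Eq. (18) gives $F=\min(t,T_1)$. Keeping only the events in which exactly one $Y_i$ is nonzero therefore gives $F\ge e^{-sT}\Sigma$. If $sT\ge1$, the Paley-Zygmund inequality gives $\mathbb P(Y\ge T/2)\ge1/12$. Together these yield

$$F(t)\ge c\,(t+e^{-sT}\Sigma).\tag{25}$$

Each $e^{sx}p_i(x)$ is nondecreasing. The density $p_Y$ is a sum of convolutions of the $p_i$ with positive measures, so it has the same property. Eq. (15) also gives $\mathbb Ee^{-sY}=\prod_i(1+sT_i/2)e^{-sT_i}\le e^{-sT/2}$. Integrating $p_Y(x)$ and $e^{-sx}p_Y(x)$ over $x>t$, we obtain

$$s^{-2}p_Y(t)\le s^{-1}\min\big(1,\,2e^{st-sT/2}\big).\tag{26}$$

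With the variance bound, this shows that $F=(1+o(1))\min(t,T)$ when $sN>\log^2N$.

*Proof of Theorem 1.* We distinguish three cases.

*Case 1: $sN\le\log^2N$.* Here $\lesssim$ hides a power of $\log N$. If $t\le N/\log^4N$, put $\varrho_i=e^{-sT_i}$ and note that $q_0\ge2s$. Otherwise put $\varrho_i=1$. Let $\varrho=\prod_i\varrho_i$, $m_i=\min(t,T_i)$ and $d_i^0=\phi_i-e^{-sT_i}$. Eqs. (15), (19), (23) and (24) give

$$|a_i-e^{-sT_i}|\le Ch\varrho_isM_i,\qquad|b_i-e^{-qT_i}|\le Ch\varrho_i|q|m_i,$$

$$|d_i^0|\le C\varrho_i\frac{s^2}{\nu^2}\min(1,\nu M_i)\le C\varrho_i\frac{s^2m_i}\nu,\qquad|d_i-d_i^0|\lesssim h\varrho_i\frac{s^2m_i}\nu.$$

Thus $|a_i-e^{-sT_i}|$ and $|Z_i-\phi_i|$ are both $\lesssim h\varrho_iM_i/N$. We also have $|\phi_i|\le\varrho_i(1+CM_i/N)$. For $t\le N/\log^4N$ this holds because $s^2tN\le1$, and otherwise because $|\phi_i|\le1$.

It follows that any product of factors $a_j$ and $Z_j$ over distinct blocks is $O(\prod\varrho_j)$. It differs from the corresponding product of $e^{-sT_j}$ and $\phi_j$ by $\lesssim h\prod\varrho_j$. The last identity in Eq. (24) now gives

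$$|J-\hat F|\lesssim h\Big(\frac{\varrho\Sigma}\nu+\frac1{|q|^2}\Big),\qquad|\hat F|\le C\,\frac{\varrho P+1}{|q|^2}.$$

Use Eq. (22) with $J_0=\hat F$. Since $\ell m_i\ge1/h$, the error is $\lesssim h\ell(\varrho\Sigma+t)$. By Eq. (25), $\varrho\Sigma+t\lesssim F$, so the error is $o(\ell F)$.

*Case 2: $sN>\log^2N$ and $t\le c_1N$, for a small constant $c_1$.* After the $k,k'$ integrations, each term of $J$ gives a rapidly decaying analytic function of $z,z'$. We may therefore choose $q_0$ separately for each term.

For the term $1/\beta$, take $q_0=1/t$ and $J_0=q^{-2}$. It contributes $(1+o(1))\ell\|f\|_2^2t/2\pi$. For the terms containing $Z$ or $a$, take $q_0=(\log N)/t$ and $J_0=0$. By Eq. (21) they contribute

$$O(1/N)+N^C\exp\big[-c\min(\log^2N,\ c_1^{-1}\log N)\big],$$

which is $o(1)$ if $c_1$ is small enough.

*Case 3: $sN>\log^2N$ and $t>c_1N$.* Put $\mu_i=\min(1,sM_i)$. Eqs. (23) and (24) give $|a_i|\le1-c\mu_i$ and $|d_i|\le C\mu_is/\nu$. Once $\nu/s$ exceeds a large constant, we have $|Z_i|\le1-c\mu_i/2$, and so

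$$|Z-a|\le C\frac s\nu\Big(\sum_i\mu_i\Big)e^{-c\sum_i\mu_i/2}\le C\frac s\nu.$$

For smaller $\nu/s$, the bound $Cs/\nu$ follows from Eq. (21). The integral of $|Z-a|/|\alpha|$ over $|y|\le2h$ is thus $O(s^{-1}\log N)=o(N)$.

For $q=O(1/N)$ we have

$$Z_i=b_i+\frac{\beta(b_i-a_i)}{\alpha-\beta}=e^{-qT_i}+O\big(h|q|M_i+|q|^2M_i/s\big)=e^{-qT_i}+o(M_i/N).$$

Hence $Z=e^{-qT}+o(1)$ there, while $|(1-Z)/\beta|\le C/|q|^2$ everywhere. Eq. (22) with $J_0=(1-e^{-qT})/q^2$, the transform of $\min(t,T)$, therefore has error $o(\ell N)$. ∎

Three special cases connect Theorem 1 with earlier results.

*Two blocks.* Write $\mathrm{sh}(x)=s^{-1}\sinh(s\max(x,0))$. Inverting Eq. (18) gives

$$F=\min(t,T)+e^{-sT}\mathrm{sh}(t)-e^{-sT_2}\mathrm{sh}(t-T_1)-e^{-sT_1}\mathrm{sh}(t-T_2)+\mathrm{sh}(t-T).$$

For $T_1=T_2$ this is the $P=2$ formula of Ref. [1].

*Times $t=o(N)$.* With $\Gamma=\sigma T$,

$$F=(1+o(1))\big[(1-e^{-\Gamma t})\,t+e^{-\Gamma t}\Sigma\big].\tag{27}$$

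If $sN\ge(N/t)^{1/3}$, both sides are $(1+o(1))t$, by Eq. (26) and the variance bound. Otherwise $st\to0$ and $s^2tT\to0$. Then $p_i(x)=(1+o(1))s^2e^{-sT_i}\min(x,T_i)$ on $[0,t]$, and additional nonzero $Y_i$ change $p_Y(t)$ and $\mathbb P(Y\le t)$ only by a factor $1+O(s^2tT)$. This proves Eq. (27).

*Many small blocks.* Suppose $\max_iM_i/N\to0$, while $sT$ and $t/T$ have positive limits. Measure time in units of $T$. The number of nonzero $Y_i$ becomes Poisson with mean $sT$. Their conditional densities are bounded by $s$ and tend to $se^{-sx}$. So $F$ tends to Eq. (2) with $Y$ compound Poisson, which when written out is the RP form factor of Ref. [3]. Ref. [1] observed this limit graphically.

## 5 The nested block Rosenzweig-Porter model

Fix a binary tree with root $o$ and $P$ leaves, and write $u\succeq v$ if $u$ is $v$ or an ancestor of $v$. Leaf $i$ carries a GUE matrix $H_i$ of size $M_i$. An internal vertex $v$ with children $v',v''$ carries

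$$H_v=(H_{v'}\oplus H_{v''})+V_v,\tag{28}$$

where $V_v$ is a GUE matrix of size $N_v$ with entry variance $\sigma_v\ge0$. All the GUE matrices are independent, and $H=H_o$. Since $\sigma_v=0$ is allowed, binary trees include all finite hierarchies.

We give $H_i$ the row variance $1-\sum_{u\succ i}N_u\sigma_u$. Every row of $H_v$ then has the same variance $\theta_v=1-\sum_{u\succ v}N_u\sigma_u$. If only $\sigma_o$ is nonzero, this is the BRP model up to an overall scale factor.

Put $T_v=N_v\sqrt{4-E^2}$, with $N_i=M_i$, and let a hat denote the Laplace transform from $t$ to $q$ at fixed $s$. Starting from $B_i=0$ at the leaves, define

$$\begin{aligned}\phi_v(q,s)&=\frac{s^2e^{-qT_v}-q^2e^{-sT_v}-q^2s^2\hat B_v(q,s)}{s^2-q^2},\\ \hat B^0_v(q,s)&=\frac{\phi_{v'}\phi_{v''}-e^{-sT_v}}{s^2}-\frac{\phi_{v'}\phi_{v''}-e^{-qT_v}}{q^2},\\ B_v(t,s)&=B_v^0(t,s+\sigma_vt).\end{aligned}\tag{29}$$

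Thus a direct sum multiplies the functions $\phi$, and a coupling shifts $s$ by $\sigma_vt$. Lemma 7 shows that the recursion is well defined and that its apparent singularities are removable.

**Theorem 2.** *Fix the tree and $\epsilon,c_0,C_0>0$. Suppose that $M_i\ge c_0N$ and $0\le\sigma_v\le N^{-1-\epsilon}$. Let $\ell\le1$, and let $f_\ell$ be supported in a fixed compact subset of $(-2,2)$. If $\ell t\to\infty$ and $t\le C_0N$, then*

$$\mathrm{SFF}(t,f_\ell)=\frac1{2\pi}\int f_\ell(E)^2F_E(t)\,dE+o(\ell t),\qquad F_E(t)=\min(t,T)+B_o(t,0).\tag{30}$$

*If in addition $t=o(N)$, then, uniformly for $E$ in that compact set,*

$$F_E(t)=t\Big(1+\sum_{v\ \mathrm{internal}}e^{-\Gamma_vt}\Big)+o(t),\qquad\Gamma_v=\sum_{u\succeq v}\sigma_uT_u.\tag{31}$$

The $\Gamma_v$ are golden-rule relaxation rates. To see this, let each vertex $u$ redistribute the states below it uniformly at rate $\sigma_uT_u$. A function supported below $v$, constant on each child and with zero sum, then decays at rate $\Gamma_v$. The bracket in Eq. (31) is therefore the total return probability of Ref. [9].

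### 5.1 The two-point generating function

Throughout, the points lie in an arbitrary compact subset of the strip, and $|\operatorname{Im}z|,|\operatorname{Im}z'|\ge c/N$. A subscript $v$ refers to $H_v$. All proofs are by induction from the leaves. At an internal vertex we write $A=H_{v'}\oplus H_{v''}$, $\sigma=\sigma_v$ and $\tau=N_v\sigma$. The function $g_A=g_{v'}+g_{v''}$ is given by Eq. (12) with size $N_v$ and row variance $\theta_v-\tau$.

We first choose contours for $\mathcal H_\sigma$ when $\sigma>0$, in the manner usual for the deformed GUE [21]. For $\pm\operatorname{Im}w\ge0$ put $\omega(w)=w-\tau G_v^\pm(w)$. This point is within $C\tau$ of $w$, and it is farther from the real axis than $w$ by at least $c\tau$. Eq. (12) gives $G_A^\pm(\omega)=G_v^\pm(w)$, so Taylor's theorem yields

$$g_A^\pm(u)+\frac{(u-w)^2}{2\sigma}=g_v^\pm(w)+\frac{(u-\omega(w))^2}{2\sigma}(1+O(\tau)).\tag{32}$$

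In a $z$ variable, $\mathcal H_\sigma$ integrates against $e^{-(u-z)^2/2\sigma}du/\sqrt{2\pi\sigma}$ along a horizontal line. In a $w$ variable, it integrates against $e^{(u-w)^2/2\sigma}du/(i\sqrt{2\pi\sigma})$ along a vertical line. Move each line so that it passes through the corresponding $\omega$. By Eq. (5), the parts beyond a small fixed distance from $\omega$ contribute at most $\exp(CN\log N-c/\sigma)$. Since $\Omega_v\ge e^{-CN}$, we may discard them.

If $u$ and $w$ lie on opposite sides of the real axis, then

$$U_A(u)=U_A(\bar u),\qquad\big|e^{(u-w)^2/2\sigma}\big|=\big|e^{(\bar u-w)^2/2\sigma}\big|\,e^{-2|\operatorname{Im}u\operatorname{Im}w|/\sigma}.\tag{33}$$

Let $\sqrt\sigma\,\xi_j$ be the distance of the $j$th integration variable from its pair $\{\omega,\bar\omega\}$, and let $\xi^2=\sum_j\xi_j^2$. Eqs. (32) and (33) give

$$|\text{kernel}|\cdot\Omega_A\le C\,\Omega_v\,\sigma^{-2}e^{-\xi^2/4},\tag{34}$$

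where $\Omega_A$ is evaluated at the integration points. The analogous bound holds for a single pair $(z,w)$.

**Lemma 4.** *Eq. (13) holds for every $H_v$. In particular $|a_v|,|b_v|\le C\Omega_v$.*

*Proof.* The estimate passes to $r_A=r_{v'}r_{v''}$, because $\operatorname{Re}g^\pm\le U$. Let $A^*$ be a GUE matrix with the same size and row variance as $A$. By Lemma 2, $|\mathbb E\kappa_A-\mathbb E\kappa_{A^*}|\le Ce^{U_A(w)-U_A(z)}$. Lemma 1 and Eq. (34) then give $|\mathbb E\kappa_{H_v}-\mathbb E\kappa_{A^*+V_v}|\le Ce^{U_v(w)-U_v(z)}$. Since $A^*+V_v$ is a GUE matrix, Lemma 2 finishes the step. ∎

Define the regularized distance

$$d(u,u')=|\operatorname{Re}(u-u')|+|\operatorname{Im}u|+|\operatorname{Im}u'|+1/N.$$

Let $\delta=\min\{d(z,z'),d(w,w')\}$, and let $\Lambda$ be the largest value of $d$ among pairs of the four points. The next bound replaces the assumption in Ref. [1] that distant levels do not contribute.

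**Lemma 5.** *There is an exponent $k$, depending only on the tree, such that at every internal vertex*

$$|R_v|\le C\,\Omega_v\,\frac{(\Lambda/\delta)^k}{(\delta+N\sigma_v)^2}.\tag{35}$$

*Proof.* We first show that $|R_A|\le C\Omega_A(\Lambda/\delta)^k\delta^{-2}$, with a larger $k$ than for the children. Fix a small $c_1>0$. If $|w-w'|\ge c_1d(w,w')$, then $|\alpha-\beta|\ge c\delta^2$. Since $|\alpha|,|\beta|\le\Lambda^2$, the claim follows from Eq. (9).

Otherwise, let $w$ vary over the disc of radius $4c_1d(w,w')$ around its given value. The previous case applies on the boundary, and $\delta$ and $\Lambda$ change by bounded factors. The disc either avoids the real axis or lies within $O(1/N)$ of it. In both cases $U_A=\operatorname{Re}g_A^\pm+O(1)$ on the disc for one choice of sign. The maximum principle for $R_Ae^{-g_A^\pm(w)}$ proves the claim.

Now apply $\mathcal H_\sigma$. Subscripts $\omega$ and $u$ denote values at the saddle points and at the integration points. We have

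$$\delta_\omega\asymp\delta+N\sigma,\qquad\Lambda_\omega\le\Lambda+CN\sigma,\qquad\sqrt\sigma\le N\sigma+1/N\le C\delta_\omega.$$

Conjugating an argument does not change $d$. So $\delta_u$ and $\Lambda_u$ differ from $\delta_\omega$ and $\Lambda_\omega$ by at most $3\sqrt\sigma\xi$, and $\Lambda_u\le C(1+\xi)\Lambda_\omega$. If $3\sqrt\sigma\xi\le\delta_\omega/2$, then $\delta_u\ge\delta_\omega/2$. If not, then

$$\delta_\omega/\delta_u\le N\delta_\omega\le C\delta_\omega^2/\sigma\le C\xi^2.$$

By Eq. (34), the integrand is at most the right side of Eq. (35) times $\sigma^{-2}(1+\xi)^Ce^{-\xi^2/4}$. This last factor has bounded integral. ∎

### 5.2 The infinite matrix size limit

We compare $R_v$ with a *frozen* function $R_v^E$, in which the density is held at its value at $E$. It is defined by $R^E=0$ at the leaves and by Eqs. (9) and (10), using $r_v(z,w)=e^{\mp iT_v(w-z)/2}$ for $\pm\operatorname{Im}z>0$. By induction it is antisymmetric and entire in $w,w'$, since the right side of Eq. (9) vanishes at $w=w'$.

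The frozen recursion corresponds to $g_v^\pm(w)=\mp iT_vw/2$ and $\omega=w\pm i\sigma T_v/2$. Eq. (32) then holds exactly, apart from a constant $\sigma T_v^2/8$ that cancels between the $z$ and $w$ variables. So the proof of Lemma 5 applies to $R_v^E$ without cutting the contours, and without restricting the points to a compact set.

The next lemma concerns arbitrary sequences of points and of energies $E$ in a compact subset of $(-2,2)$. Its errors are therefore uniform.

**Lemma 6.** *(i) If all four points are within $O(1/N)$ of $E$, then*

$$R_v=e^{N_vE(w+w'-z-z')/2}R_v^E+o(N^2).$$

*(ii) Let $\eta\to0$ and $N\eta\to\infty$. Suppose that $z,z'=E+O(\eta)$, that $|\operatorname{Im}z|\asymp|\operatorname{Im}z'|\asymp\eta$, and that $|w-z|+|w'-z'|=o(\eta)$. Put $q=i(z-z')$ and $\Gamma_{u,v}=\sum_{v\succeq x\succeq u}\sigma_xT_x$. Then*

$$R_v=\mathcal E_v\Big[\sum_{u\preceq v,\ u\ \mathrm{internal}}(q+\Gamma_{u,v})^{-2}+o(\eta^{-2})\Big],\qquad\mathcal E_v=e^{g_v^-(w)-g_v^-(z)+g_v^+(w')-g_v^+(z')}.$$

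*The same holds for $R_v^E$ with the frozen $g_v^\pm$.*

*Proof.* (i) By Lemma 4, $a_v$ and $b_v$ equal their frozen values times the stated exponential, up to $o(1)$. Eq. (9) therefore carries the claim from the children to $A$ when $|w-w'|\ge1/N$. The maximum principle covers smaller separations.

For the coupling step, pass to a subsequence. If $N^2\sigma\to\infty$, both sides are $o(N^2)$ by Lemma 5. If $N^2\sigma$ is bounded, the integration points with $\xi=O(1)$ are within $O(1/N)$ of $E$. The Gaussian bound in the proof of Lemma 5 then gives dominated convergence. Commuting the exponential through $\mathcal H_\sigma$ translates all four points by $-\sigma N_vE/2$, which does not change $R_v^E$.

(ii) For each child, Lemma 4 gives $a=\mathcal E(1+o(1))$ and $|b|\le C(e^{-cN\eta}+\eta)|\mathcal E|$. Also $\alpha=o(\eta^2)$ and $\beta=q^2(1+o(1))$. Eq. (9) becomes

$$R_A/\mathcal E_A=q^{-2}+R_{v'}/\mathcal E_{v'}+R_{v''}/\mathcal E_{v''}+o(\eta^{-2}).$$

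For the coupling step put $\eta'=\eta+\tau$, so that $\sqrt\sigma=o(\eta')$. By dominated convergence we may restrict to $\xi=O(1)$. The neighborhoods of the points $\bar\omega$ carry an extra factor $e^{-cN\eta}$ by Eq. (33), and drop out.

Near the points $\omega$, the integration variables satisfy the hypotheses of (ii) with $\eta'$ in place of $\eta$. Their value of $q$ is $q+\sigma T_v+o(\eta')$. By Eq. (32), the Gaussian integrals turn $\mathcal E_A$ into $\mathcal E_v(1+o(1))$. The frozen case is identical. ∎

To identify the frozen function, introduce the coordinates

$$z-z'=-i(q+s),\qquad w-w'=-i(q-s),\qquad m=\tfrac12(w+w'-z-z').$$

The point $w=z$, $w'=z'$ has $s=m=0$ and $q=i(z-z')$.

**Lemma 7.** *The recursion (29) is well defined, and $R_v^E=\hat B_v(q,s)$ at $m=0$.*

*Proof.* In these coordinates $a=e^{-sT_v}$, $b=e^{-qT_v}$, $\alpha=m^2+s^2$ and $\beta=m^2+q^2$. The operator $\mathcal H_\sigma$ replaces $(q,s,m)$ by $(q-\bar\zeta,s+\zeta,m+\zeta')$. Here $\zeta,\zeta'$ are independent circular complex Gaussians, with $\mathbb E|\zeta|^2=\sigma$.

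By induction $R_v^E$ depends only on $(q,s,m)$ and is a polynomial in $m$. The average over $\zeta'$ thus has no effect, and we may set $m=0$ throughout. By Eq. (7), the first two lines of Eq. (29) then say that $Z=\phi$ multiplies under direct sums. This is equivalent to Eq. (9).

For fixed $N$ and $\operatorname{Re}(q+s)\ge c$, the proof of Lemma 5 gives

$$|R_A^E(q,s)|+|R_v^E(q,s)|\le Ce^{C|s|}(1+|q|)^{-2}.$$

Both functions are therefore Laplace transforms of continuous functions of $t$, which we call $B_v^0$ and $B_v$. For each $t$, these are entire and of exponential type in $s$. Inverting $R_v^E(q,s)=\mathbb ER_A^E(q-\bar\zeta,s+\zeta)$ gives

$$B_v(t,s)=\mathbb E\big[e^{t\bar\zeta}B_v^0(t,s+\zeta)\big]=B_v^0(t,s+\sigma t).$$

The last step follows from the Taylor series and $\mathbb E\bar\zeta^j\zeta^l=\delta_{jl}\,j!\,\sigma^j$. ∎

### 5.3 The spectral form factor

*Proof of Theorem 2.* Let $S$ be the covariance (8) for $H$. At $w=z$, $w'=z'$ we have $\Omega=1$ and $\Lambda\le2\delta$. Lemmas 4, 5 and 7 give

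$$|S(z,z')|\le\frac C{|q|^2},\qquad\hat F_E(q)=R_o^E+\frac{1-e^{-qT}}{q^2},\qquad|\hat F_E(q)|\le\frac C{|q|^2}.\tag{36}$$

Write $\mathcal G(z)=\operatorname{tr}(z-H)^{-1}$. We claim that the standard deviation of $\mathcal G(x+iu)$ is at most $C/|u|$, for $x$ in the bulk and all $0<|u|\le2$. For $|u|\ge1/N$ this is Eq. (36). For $0<u<1/N$, comparing the sums over eigenvalues term by term gives

$$|\mathcal G(x+iu)-\mathcal G(x+i/N)|\le(Nu)^{-1}|\operatorname{Im}\mathcal G(x+i/N)|.$$

The mean of $\mathcal G(x+i/N)$ is $O(N)$ by Lemma 4, and so is its standard deviation. This proves the claim, and negative $u$ follows by conjugation.

Let $\chi$ be a smooth cutoff equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. We use the standard almost analytic extension

$$\tilde f(x+iu)=\big(f_\ell(x)+iuf_\ell'(x)\big)\chi(u/\ell),\qquad|\bar\partial\tilde f|\le C|u|/\ell^2.$$

The Cauchy-Pompeiu formula gives

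$$\operatorname{tr}\big[f_\ell(H)e^{itH}\big]=\frac1{2\pi i}\int_{\mathbb R-i/t}\tilde f(z)e^{itz}\mathcal G(z)\,dz-\frac1\pi\int_{\operatorname{Im}z>-1/t}\bar\partial\tilde f(z)\,e^{itz}\mathcal G(z)\,d^2z.$$

By the claim, the second term has standard deviation $O(1/\ell t)$. The first term has variance

$$\frac1{4\pi^2}\iint\tilde f(z)\overline{\tilde f(\bar z')}\,e^{tq}S(z,z')\,dE\,dy,\tag{37}$$

where $z=E+y/2-i/t$, $z'=E-y/2+i/t$ and $q=2/t+iy$. By Eq. (36) this variance is $O(\ell t)$, so the second term may be dropped. For any fixed $K$, the region $|y|>K/t$ contributes $O(\ell t/K)$.

In the region $|y|\le K/t$, the filter factor is $f_\ell(E)^2+O(K/\ell t)$. We claim that $S=\hat F_E(q)+o(t^2)$ there, uniformly in $E$ and $y$. Passing to a subsequence, we may assume that $t\asymp N$ or $t=o(N)$. If $t\asymp N$, the claim follows from Lemma 6(i), since Lemma 4 gives $b=e^{-qT}+o(1)$. If $t=o(N)$, then $b$ and $e^{-qT}$ are both $o(1)$, and Lemma 6(ii) shows that $S$ and $\hat F_E$ both equal

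$$q^{-2}+\sum_{v\ \mathrm{internal}}(q+\Gamma_v)^{-2}+o(t^2).\tag{38}$$

Finally, $F_E(t)=\frac1{2\pi}\int e^{tq}\hat F_E(q)\,dy$, and the part $|y|>K/t$ of this integral is $O(t/K)$. Letting $N\to\infty$ and then $K\to\infty$ in Eq. (37) proves Eq. (30). The same inversion applied to Eq. (38) proves Eq. (31). ∎

## 6 Conclusion

The SFF of a block model with GUE couplings is governed by two rules. Placing sectors side by side multiplies their functions $\phi(q,s)$, and coupling them shifts $s$ by $\sigma t$. With a single coupling, these rules give Eq. (2), which we proved for a growing number of unequal sectors under the conditions (16). For a fixed hierarchy of comparable sectors they give the recursion (29). Before the Heisenberg time, the slope of the ramp then drops by one unit as each slow mode relaxes.

Our theorems do not cover the spectral edges, times $t\gg N$, or couplings with $\gamma\le1$. They do not resolve the subleading rounding of the plateau onset predicted in Ref. [10]. The constants in Lemma 5 grow with the tree, so hierarchies that grow with $N$ remain open. Correlated sectors, which Ref. [1] also proposes, remain open as well, since $Z$ no longer factorizes for them.
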